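\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{procedure}{Algorithm}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\minimax}{\mathfrak{R}}
\newcommand{\Bet}{\mathsf{Bet}}
\newcommand{\Edge}{\mathsf{Edge}}

\begin{document}

\title{Minimizing strongly convex regret with few switches}
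\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask how often an online learner must change its decision when it faces
  an arbitrary, obliviously chosen sequence of smooth and strongly convex
  losses. With $S$ switches in $T$ rounds, the best known regret has order
  $T/S^2$. A matching lower bound is known only for a restricted family of
  algorithms, and the general case has been open. We show that the optimal
  regret on a Euclidean ball of any dimension has order
  $\log T + T \exp(-\Theta(S^{1/3}))$. For condition number $\kappa$ and long
  horizons, $\Theta(\kappa \log^3 T)$ switches are necessary and sufficient
  for logarithmic regret, where earlier methods use about $\sqrt{T}$. The
  bound $T/S^2$ does hold for all algorithms while $S \le \kappa$. Our
  algorithm makes no attempt to track the leader. It stays at a stale point
  and recovers the resulting loss through a few random bets, at every time
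  scale, that recent gradients will persist.
\end{abstract}

\section{Introduction}

Consider a learner who, in each of $T$ rounds, picks a point $x_t$ in a convex
set $X \subset \R^d$ and then sees a loss $f_t$. We keep two accounts, the
regret and the number of switches,
\begin{equation*}
  \Reg_T = \sum_{t=1}^T f_t(x_t) - \min_{u \in X} \sum_{t=1}^T f_t(u)
  \qquad \mbox{and} \qquad
  \Sw_T = \sum_{t=1}^{T-1} 1\{x_{t+1} \neq x_t\}.
\end{equation*}
For strongly convex losses, online gradient descent has regret
$O(\log T)$~\cite{HazanAgKa07}, but it may switch in every round. How many of
these switches are needed? The answer has been unknown even for predicting a
mean, where
\begin{equation}
  \label{eqn:square-loss}
  f_t(x) = \tfrac{1}{2} \norm{x - v_t}^2,
  \qquad \norm{x} \le 1, \quad \norm{v_t} \le 1.
\end{equation}
Two examples with $d = 1$ show what the familiar ideas achieve.

\begin{example}
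  \label{example:doubling}
  Refit the running mean after rounds $1, 2, 4, 8, \ldots$. When the $v_t$ are
  i.i.d., this gives expected regret $O(\log T)$ with $O(\log T)$ switches.
  But if $T$ is a power of two, $v_t = 0$ for $t \le T/2$, and $v_t = 1$
  afterward, then the regret is at least $T/8$.
\end{example}

\noindent
Randomization protects the learner against such sequences.

\begin{example}
  \label{example:rounding}
  Round the running mean to a grid of width $\delta$ with a uniformly random
  offset, and clip the result to $[-1,1]$. Rounding is unbiased and clipping
  only helps, so on any fixed sequence the expected regret is
  $O(\log T + \delta^2 T)$. The running mean moves by at most $2/t$ in round
  $t$, so the expected number of switches is $O(\delta^{-1} \log T)$. A budget
  of $S$ switches thus gives regret $\widetilde{O}(1 + T/S^2)$.
\end{example}

Example~\ref{example:rounding} matches the best known dependence on $T$ and
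$S$, and it needs about $\sqrt{T}$ switches for logarithmic regret. Sherman
and Koren~\cite{ShermanKo21} prove that $T/S^2$ is optimal within a restricted
family of algorithms, which leaves open whether any algorithm does better. We
settle this question. The minimax regret in problem~\eqref{eqn:square-loss}
has order
\begin{equation*}
  \log T + T \exp\left(-\Theta(S^{1/3})\right)
\end{equation*}
in every dimension, and the same law governs general smooth and strongly
convex losses.

\subsection{Motivation}

Changing a decision often has a fixed cost, however small the change. A
deployed model must be validated again, a route must be reconfigured, or a
commission must be paid. Switch counts also matter inside other algorithms:
several private online learners control their privacy loss by switching
rarely~\cite{AsiFeKoTa23, AgarwalKaSiTh23}.

The schedule of Example~\ref{example:doubling} is the usual remedy for i.i.d.\
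data. If $T/S^2$ were optimal, dropping the i.i.d.\ assumption would raise the
number of updates needed for polylogarithmic regret from $\log T$ to about
$\sqrt{T}$. Our results show that it raises the number to $\log^3 T$.

\subsection{Problem framing and background}

\subsubsection{The minimax formulation}

All norms are Euclidean, $\ball$ is the closed unit ball, and $\Pi_K$ is the
projection onto a closed convex set $K$. The letters $c$ and $C$ denote
positive numerical constants whose values may change between appearances. For
$0 < \lambda \le \beta$ and $G > 0$, let $\mc{L}$ be the class of
differentiable $f : X \to \R$ satisfying, for all $x, y \in X$,
\begin{equation}
  \label{eqn:class}
  \norm{\nabla f(x)} \le G
  \quad \mbox{and} \quad
  \frac{\lambda}{2} \norm{y - x}^2
  \le f(y) - f(x) - \ip{\nabla f(x)}{y - x}
  \le \frac{\beta}{2} \norm{y - x}^2.
\end{equation}
We assume that $\mc{L}$ is non-empty. Since
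$\lambda \norm{x-y}^2 \le \ip{\nabla f(x) - \nabla f(y)}{x-y}$, the diameter
of $X$ is then at most $2G/\lambda$.

The adversary is \emph{oblivious}: it fixes $f_1, \ldots, f_T \in \mc{L}$ in
advance. An algorithm knows $T$, $X$, and the parameters
in~\eqref{eqn:class}, and it computes $x_t$ from $f_1, \ldots, f_{t-1}$ and a
random seed. As in~\cite{ShermanKo21}, it is \emph{$S$-lazy} if
$\E[\Sw_T] \le S$ on every sequence. We study
\begin{equation*}
  \minimax(T, S) = \inf_{S\mbox{\scriptsize -lazy algorithms}} ~
  \sup_{f_1, \ldots, f_T \in \mc{L}} \E[\Reg_T].
\end{equation*}

\subsubsection{Existing switching guarantees}

For prediction with expert advice, the optimal regret scales as $T/S$ when
$S \le \sqrt{T}$~\cite{KalaiVe05, GeulenVoWi10, AltschulerTa18}. Anava, Hazan,
and Mannor~\cite{AnavaHaMa15} extend this rate to Lipschitz convex losses, and
Agarwal, Kale, Singh, and Thakurta~\cite{AgarwalKaSiTh24} sharpen it to
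$\widetilde{O}(\sqrt{T} + \sqrt{d}\, T/S)$. Against an adversary who sees the
learner's decisions, the rate worsens to $T/\sqrt{S}$~\cite{ChenYuLaKa20}.

The work closest to ours is that of Sherman and Koren~\cite{ShermanKo21}. The
corrected version of their paper, which adopts an argument of Agarwal et
al.~\cite{AgarwalKaSiTh23}, gives regret $\widetilde{O}(d^2 T/S^2)$ for smooth
and strongly convex losses. Besides the restricted lower bound mentioned
above, they show that an adaptive adversary forces regret $\Omega(T/S)$, and
that $O(\log T)$ switches give regret $O(\log^2 T)$ on i.i.d.\ losses. The
algorithms of \cite{ShermanKo21, AgarwalKaSiTh23} for the oblivious case
follow the pattern of Example~\ref{example:rounding}. They perturb the leader
until consecutive decisions have nearly the same law, and then couple those
decisions.

\subsubsection{Related techniques}

Several ingredients of our proofs have precedents. The profit of a trend
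follower is the difference between long-term and short-term realized variance,
an identity known in finance~\cite{DaoEtAl16};
inequality~\eqref{eqn:variance-identity} below is a form of it. We estimate a
telescoping sum one level at a time, as in multilevel Monte
Carlo~\cite{Giles08}. Drucker~\cite{Drucker13} and Qiao and
Valiant~\cite{QiaoVa19} show that an arbitrary bounded sequence is predictable
on a window of random scale and location, which is the kind of window on which
we bet.

Our lower bound limits what a single switch can earn against a random
sequence, in the spirit of~\cite{GeulenVoWi10, ShermanKo21}. Multiscale random
sequences appear in the lower bound of Dekel et al.~\cite{DekelDiKoPe14} for
bandits with switching costs, and in the work of Panigrahy and
Popat~\cite{PanigrahyPo13} on sequences that have large deviations while
remaining hard to predict.

\subsection{Two switches can repay the regret}
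\label{sec:exemplar}

A small calculation shows why a learner need not follow the leader. In
problem~\eqref{eqn:square-loss} with $d = 1$, split time into runs of a length
$L$ that divides $T$, and let $v_t$ equal an independent random sign on each
run. A learner who always plays $0$ has expected regret
\begin{equation*}
  \frac{1}{2T} \E\bigg[\Big(\sum_{t=1}^T v_t\Big)^2\bigg] = \frac{L}{2}.
\end{equation*}
Suppose that the learner instead plays $v_1$ in rounds $2, \ldots, L$, and $0$
in all other rounds. This saves $(L-1)/2$, so two switches bring the expected
regret down to $1/2$.

The persistence that moves the leader can therefore also be exploited
directly. The difficulty is that a general sequence has no single run length.
It may persist weakly at many scales and reverse itself at others. Our results
determine the cost of this difficulty.

\section{The main results}

We begin with the square loss, for which Theorems~\ref{theorem:upper}
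and~\ref{theorem:lower} below take a simple form.

\begin{corollary}
  \label{corollary:square}
  For all $d, T, S \ge 1$, the minimax expected regret $R$ of $S$-lazy
  algorithms in problem~\eqref{eqn:square-loss} satisfies
  \begin{equation*}
    c \left(\log(2T) + T e^{-C S^{1/3}}\right)
    \le R \le
    C \left(\log(2T) + T e^{-c S^{1/3}}\right).
  \end{equation*}
\end{corollary}

In particular, $O(\log^3 T)$ switches give logarithmic regret, whereas
$o(\log^3 T)$ switches force regret $T^{1 - o(1)}$.

\subsection{General smooth and strongly convex losses}

A constraint can act like a non-smooth loss, so our upper bound asks for
smoothness of the domain as well.

\begin{assumption}
  \label{assumption:round}
  For some $r > 0$ and some compact convex set $X_0$, we have
  $X = X_0 + r\ball$.
\end{assumption}

Balls of radius at least $r$ satisfy the assumption, and every
full-dimensional ellipsoid satisfies it for some $r$. We define the condition
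number
\begin{equation*}
  \kappa = \frac{\max\{\beta, G/r\}}{\lambda} \ge 1.
\end{equation*}
Observation~\ref{observation:thin} shows that the dependence on $r$ cannot be
dropped.

\begin{theorem}
  \label{theorem:upper}
  Let Assumption~\ref{assumption:round} hold. On every sequence in $\mc{L}$,
  Algorithm~\ref{alg:main} makes at most $C \kappa \log^3(2T)$ switches,
  whatever its seed, and satisfies
  \begin{equation}
    \label{eqn:log-regret}
    \E[\Reg_T] \le 62 \, \frac{G^2}{\lambda} (1 + \log T).
  \end{equation}
  Moreover, for all $S \ge 1$,
  \begin{equation}
    \label{eqn:upper-tradeoff}
    \minimax(T, S) \le C \frac{G^2}{\lambda}
    \left(\log(2T) + T e^{-c (S/\kappa)^{1/3}}\right).
  \end{equation}
\end{theorem}

The exponent in~\eqref{eqn:upper-tradeoff} has the optimal dependence on both
$S$ and $\kappa$.

\begin{theorem}
  \label{theorem:lower}
  Let $d \ge 1$ and $X = r\ball$ with $r = G/(3\lambda)$, so that
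  $\kappa = \max\{\beta/\lambda, 3\}$. For all $T, S \ge 1$,
  \begin{equation*}
    \minimax(T, S) \ge c \frac{G^2}{\lambda}
    \left(\log(2T) + \frac{T}{\min\{S, \kappa\}^2}
    e^{-C (S/\kappa)^{1/3}}\right).
  \end{equation*}
  When $\beta = \lambda$, losses of the form
  $\frac{\lambda}{2}\norm{x - v_t}^2$ with $v_t \in X$ suffice for this bound.
\end{theorem}

Corollary~\ref{corollary:square} follows by setting
$\lambda = \beta = r = 1$ and $G = 3$ in both theorems. The theorems also
explain when the rate $T/S^2$ is a barrier. It is a lower bound for all
algorithms when $S \le \kappa$. Once $S$ is a large multiple of
$\kappa \log^3 \kappa$, the second term in~\eqref{eqn:upper-tradeoff} is far
smaller than $T/S^2$. For long horizons we obtain the number of switches that
logarithmic regret requires, up to a numerical factor.

\begin{corollary}
  In the setting of Theorem~\ref{theorem:lower}, let
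  $T \ge \max\{\kappa^4, C\}$. Then $C \kappa \log^3 T$ switches suffice for
  the bound~\eqref{eqn:log-regret}, while
  $\minimax(T, S) \ge \frac{G^2}{\lambda} T^{1/4}$ whenever
  $1 \le S \le c \kappa \log^3 T$.
\end{corollary}
\begin{proof}
  The first claim is Theorem~\ref{theorem:upper}. For the second, we have
  $T/\kappa^2 \ge T^{1/2}$, and for small enough $c$ the exponential factor in
  Theorem~\ref{theorem:lower} is at least $T^{-1/8}$.
\end{proof}

\subsection{Proof sketch}

We split time into blocks, where the block that follows round $t$ has length
about $t/\kappa$. Each block has an \emph{anchor}, which gradient descent
updates once the block ends. The proof of Theorem~\ref{theorem:upper} has four
steps.
\begin{enumerate}[label=(S.\arabic*),leftmargin=*]
\item \label{step:debt} The regret of the anchors is at most a sum of
  \emph{debts}, one for each block. Away from the boundary, the debt is
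  proportional to the squared norm of the block's summed gradients.
\item \label{step:bets} Gradient descent inside the block would earn back the
  debt, but would switch in every round. In a block of length $2^J$, we
  simulate it without bias using $J^2$ random bets. Their variance is governed
  by the squared gradient sums at intermediate scales, which can far exceed
  the debt. We therefore also simulate gradient descent \emph{restarted} at
  each scale, and its earnings pay for the variance.
\item \label{step:edge} Near the boundary, large bets can point along the
  boundary or inward, but not outward. The remaining outward motion is
  monotone, and we follow it with $J + 1$ switches.
\item \label{step:combine} We add these strategies and sum over the
  $O(\kappa \log T)$ blocks.
\end{enumerate}

For Theorem~\ref{theorem:lower}, we pass one random walk through delays at $J$
different time scales and add the results. The $J$ copies reinforce each
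other, so the loss from standing still grows as $J^2$. A learner who holds one
position for a while profits only from the delays comparable to the holding
time, so the profit per switch does not grow with $J$. This forces about $J^2$
switches. Repeating the construction over a number of epochs proportional to
$J$ forces about $J^3$, and it uses a range of time scales that is exponential
in $J$.

\section{Algorithms}

We first describe two subroutines. Each works on a block of $n = 2^J$ rounds,
where $J \ge 1$, and sees \emph{rewards} $v_1, \ldots, v_n$ one at a time. Its
output in round $t$ depends only on $v_1, \ldots, v_{t-1}$ and its own
randomness.

\subsection{Betting at every scale}

Let the rewards lie in a Euclidean space $H$, and let $K$ be either $H$ itself
or the half-line $\R_+$ in $H = \R$. For an interval $I$ of rounds, define
$a(I)$ by starting at $y = 0$ and applying $y \mapsto \Pi_K(y + v_t)$ for each
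$t \in I$ in order. Thus $a(\emptyset) = 0$, and
$a(I) = \sum_{t \in I} v_t$ when $K = H$.

For $0 \le j \le J$, let $\mc{D}_j$ be the partition of
$[n] = \{1, \ldots, n\}$ into intervals of length $2^j$. Gradient ascent
restarted every $2^j$ rounds has iterates
\begin{equation*}
  y_t^j = a(\{s \in I \mid s < t\})
  \quad \mbox{for} ~ t \in I \in \mc{D}_j.
\end{equation*}
In particular $y_t^0 = 0$. The differences
$\delta_t^j = y_t^{j+1} - y_t^j$ have a simple form. If $I \in \mc{D}_{j+1}$
has first half $I^-$ and second half $I^+$, then
\begin{equation}
  \label{eqn:layers}
  \delta_t^j = 0 ~~ \mbox{on} ~ I^-
  \qquad \mbox{and} \qquad
  \delta_t^j = \theta_t^j \, a(I^-) ~~ \mbox{on} ~ I^+,
\end{equation}
where $\theta_t^j \in [0,1]$ is non-increasing on $I^+$. Indeed, the
difference equals $a(I^-)$ in the first round of $I^+$, and afterward both
iterates undergo the same maps. When $K = H$ these maps are translations, so
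$\theta_t^j = 1$. When $K = \R_+$ they are non-decreasing and $1$-Lipschitz,
so the difference stays nonnegative and cannot grow. We set $\theta_t^j = 1$
if $a(I^-) = 0$.

A \emph{bet at level $j$} draws $I$ uniformly from $\mc{D}_{j+1}$, draws $U$
independently and uniformly from $[0,1)$, and takes the values
\begin{equation}
  \label{eqn:bet}
  b_t = \frac{n}{2^{j+1}} \, a(I^-) \cdot
  1\{t \in I^+ ~\mbox{and}~ U < \theta_t^j\}.
\end{equation}
A bet changes value at most twice, and $\E[b_t] = \delta_t^j$
by~\eqref{eqn:layers}. Define the weights
\begin{equation*}
  \alpha_j = \frac{1}{J} + 2^{(j - J)/2}
  \quad \mbox{and} \quad
  \omega_j = \sum_{i = j+1}^J \alpha_i
  \le 1 + \frac{1}{1 - 2^{-1/2}} < 5.
\end{equation*}
For a step size $\eta > 0$, the subroutine $\Bet(K, \eta)$ draws $J$ bets
$b^{j,1}, \ldots, b^{j,J}$ at each level $j < J$, all independently, and
outputs
\begin{equation*}
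  w_t = \eta \sum_{j=0}^{J-1} \frac{\omega_j}{J} \sum_{i=1}^J b_t^{j,i}.
\end{equation*}
This output lies in $K$ and changes at most $2J^2$ times.

\subsection{Approaching the boundary}

Now let the rewards be scalars in $[-G, G]$, and fix $h \in [0, \infty]$ and
$\Lambda > 0$. Define the non-decreasing sequences
\begin{equation}
  \label{eqn:running-max}
  M_t = \max_{0 \le s \le t} \Big\{-\sum_{i \le s} v_i\Big\}
  \quad \mbox{and} \quad
  p_t = \min\left\{h, \frac{2 M_{t-1}}{\Lambda}\right\}.
\end{equation}
Each $p_t$ lies in $[0, \bar{h}]$, where $\bar{h} = \min\{h, 2nG/\Lambda\}$.
The subroutine $\Edge(h, \Lambda)$ rounds $p_t$ to the grid
$\{0\} \cup \{2^{-i} \bar{h} \mid 0 \le i \le J\}$ using one uniform variable
$U \in [0,1)$ for the whole block. If $p_t$ lies between adjacent grid points
$g < g'$, it outputs $\widehat{p}_t = g'$ when $U < (p_t - g)/(g' - g)$ and
$\widehat{p}_t = g$ otherwise. (If $h = 0$, it outputs $0$.) Then
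$\E[\widehat{p}_t] = p_t$ and $0 \le \widehat{p}_t \le h$. The output is
non-decreasing in $t$, so it changes at most $J + 1$ times.

\subsection{The full procedure}

Each $z \in X$ has an \emph{inward direction} $e$ and a \emph{depth} $h$. With
$z_0 = \Pi_{X_0}(z)$, these are
\begin{equation}
  \label{eqn:direction}
  e = \frac{z_0 - z}{\norm{z_0 - z}}
  \quad \mbox{and} \quad
  h = r - \norm{z_0 - z}.
\end{equation}
If $z = z_0$, we instead let $e$ be a fixed unit vector and set $h = \infty$.

\begin{procedure}[Anchored betting]
  \label{alg:main}
  Start from a fixed anchor $z \in X$. While the number $\tau$ of completed
  rounds is less than $T$, play the following block.
  \begin{enumerate}[label=\arabic*.,leftmargin=2em]
  \item \textbf{Schedule.} Let $n$ be the largest power of two that is at most
    $\min\{T - \tau, \max\{1, \frac{\tau}{2176 \kappa}\}\}$. The block
    consists of the next $n$ rounds. Set $\Lambda = \lambda(\tau + n)$, and
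    let $e$ and $h$ be the inward direction and depth of $z$.
  \item \textbf{Observe.} After each round $t$ of the block, compute
    $v_t = -\nabla f_t(z)$ and write $v_t = v_t^\perp + v_t^e e$ with
    $v_t^\perp \in e^\perp$.
  \item \textbf{Play.} If $n = 1$, play $z$. Otherwise, let $w_t^\perp$ be the
    output of $\Bet(e^\perp, 1/\Lambda)$ on the rewards $v_t^\perp$. Let
    $w_t^e$ and $\widehat{p}_t$ be the outputs of $\Bet(\R_+, 17/\Lambda)$ and
    $\Edge(h, \Lambda)$ on the rewards $v_t^e$. Play
    \begin{equation*}
      x_t = \Pi_X(z + w_t), \quad \mbox{where} \quad
      w_t = w_t^\perp + (w_t^e - \widehat{p}_t) e.
    \end{equation*}
  \item \textbf{Update.} The next anchor is the maximizer in the following
    problem, whose sum runs over the block:
    \begin{equation}
      \label{eqn:debt}
      \Gamma = \max_{x \in X} \Big\{\sum_t \ip{v_t}{x - z}
      - \frac{\Lambda}{2} \norm{x - z}^2\Big\}.
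    \end{equation}
  \end{enumerate}
\end{procedure}

The algorithm evaluates one gradient per round, at the anchor. Anchors do not
depend on the seed, so against an oblivious adversary all rewards $v_t$ are
deterministic. We call $\Gamma$ the \emph{debt} of the block.

\section{Proof of Theorem~\ref{theorem:upper}}

We take steps~\ref{step:debt}--\ref{step:combine} in order.

\subsection{Step~\ref{step:debt}: the regret of the anchors}

Let block $i$ consist of the rounds $B_i$ and end with round $\tau_i$, where
$\tau_0 = 0$. Write $z_i$ for its anchor, $\Gamma_i$ for its debt, and
$\Lambda_i = \lambda \tau_i$. The next lemma is the standard analysis of
gradient descent~\cite{HazanAgKa07}, applied to blocks.

\begin{lemma}
  \label{lemma:anchors}
  For every $u \in X$, we have
  $\sum_i \sum_{t \in B_i} (f_t(z_i) - f_t(u)) \le \sum_i \Gamma_i$.
\end{lemma}
\begin{proof}
  The objective in~\eqref{eqn:debt} is $\Lambda_i$-strongly concave with
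  maximizer $z_{i+1}$, so
  \begin{equation*}
    \sum_{t \in B_i} \ip{v_t}{u - z_i} - \frac{\Lambda_i}{2} \norm{u - z_i}^2
    \le \Gamma_i - \frac{\Lambda_i}{2} \norm{u - z_{i+1}}^2.
  \end{equation*}
  Strong convexity gives
  $f_t(z_i) - f_t(u) \le \ip{v_t}{u - z_i} - \frac{\lambda}{2}\norm{u - z_i}^2$.
  Because $\Lambda_i - \lambda |B_i| = \Lambda_{i-1}$,
  \begin{equation*}
    \sum_{t \in B_i} (f_t(z_i) - f_t(u))
    \le \Gamma_i + \frac{\Lambda_{i-1}}{2} \norm{u - z_i}^2
    - \frac{\Lambda_i}{2} \norm{u - z_{i+1}}^2.
  \end{equation*}
  Sum over $i$ and use $\Lambda_0 = 0$.
\end{proof}

\subsection{Step~\ref{step:bets}: the bets pay for their own variance}

The next lemma carries the main idea. The sparse strategy earns nearly as much
as gradient ascent, even after it pays a quadratic price for its positions.

\begin{lemma}
  \label{lemma:bets}
  Fix rewards $v_1, \ldots, v_n \in H$, and let $\gamma > 0$ satisfy
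  $128 \gamma \eta n \le 1$. The output of $\Bet(K, \eta)$ satisfies
  \begin{equation*}
    \E\bigg[\sum_{t=1}^n \left(\ip{v_t}{w_t} - \gamma \norm{w_t}^2\right)\bigg]
    \ge \frac{\eta}{2} \bigg(\norm{a([n])}^2
    - 7 \sum_{t=1}^n \norm{v_t}^2\bigg).
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $Q = \sum_t \norm{v_t}^2$ and
  $V_j = \sum_{I \in \mc{D}_j} \norm{a(I)}^2$. As $0 \in K$, we have
  $\norm{\Pi_K(y + v)}^2 \le \norm{y}^2 + 2\ip{v}{y} + \norm{v}^2$. Summing
  this along each interval of $\mc{D}_j$ gives
  \begin{equation}
    \label{eqn:variance-identity}
    2 \sum_{t=1}^n \ip{v_t}{y_t^j} \ge V_j - Q.
  \end{equation}
  The case $j = 0$ shows that $V_0 \le Q$. The bets are unbiased, so
  \begin{equation*}
    \E[w_t] = \eta \sum_{j=0}^{J-1} \omega_j \delta_t^j
    = \eta \sum_{j=1}^J \alpha_j y_t^j.
  \end{equation*}
  Since $\sum_{j=1}^J \alpha_j = \omega_0 \le 5$,
  inequality~\eqref{eqn:variance-identity} yields
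  \begin{equation}
    \label{eqn:earnings}
    \E\bigg[\sum_t \ip{v_t}{w_t}\bigg]
    \ge \frac{\eta}{2} \bigg(\sum_{j=1}^J \alpha_j V_j - 5Q\bigg).
  \end{equation}

  We turn to the second moments. By~\eqref{eqn:bet}, a bet at level $j$ has
  \begin{equation*}
    \sum_t \E[\norm{b_t}^2]
    \le \frac{n}{2^{j+1}} \sum_{I \in \mc{D}_{j+1}} 2^j \norm{a(I^-)}^2
    \le \frac{n}{2} V_j.
  \end{equation*}
  The bets are independent, so their variances add:
  \begin{equation*}
    \sum_t \E\left[\norm{w_t - \E[w_t]}^2\right]
    \le \frac{25}{2} \eta^2 n \sum_{j=0}^{J-1} \frac{V_j}{J}.
  \end{equation*}
  For the means, \eqref{eqn:layers} gives
  $\sum_t \norm{\delta_t^j}^2 \le 2^j V_j$. By the Cauchy--Schwarz inequality
  and the bound $\sum_{j < J} 2^{(j-J)/2} \le 5/2$,
  \begin{equation*}
    \sum_t \norm{\E[w_t]}^2
    \le 25 \eta^2 \cdot \frac{5}{2} \sum_{j=0}^{J-1} 2^{(J-j)/2}
    \sum_t \norm{\delta_t^j}^2
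    \le \frac{125}{2} \eta^2 n \sum_{j=0}^{J-1} 2^{(j-J)/2} V_j.
  \end{equation*}
  Adding the last two displays and using the assumption on $\gamma$,
  \begin{equation}
    \label{eqn:price}
    \gamma \sum_t \E[\norm{w_t}^2]
    \le 64 \gamma \eta^2 n \sum_{j=0}^{J-1} \alpha_j V_j
    \le \frac{\eta}{2} \sum_{j=0}^{J-1} \alpha_j V_j.
  \end{equation}
  When we subtract~\eqref{eqn:price} from~\eqref{eqn:earnings}, all
  intermediate scales cancel and
  $\frac{\eta}{2}(\alpha_J V_J - \alpha_0 V_0 - 5Q)$ remains. The lemma
  follows from $\alpha_J \ge 1$, $\alpha_0 \le 2$, and $V_0 \le Q$.
\end{proof}

\subsection{Step~\ref{step:edge}: the boundary}

We first replace $X$ by a half-space, at a price that is quadratic in the
displacement.

\begin{lemma}
  \label{lemma:halfspace}
  Let $z \in X$ have inward direction $e$ and depth $h$. Every $x \in X$
  satisfies $\ip{x - z}{e} \ge -h$. Moreover, if $\ip{w}{e} \ge -h$ and
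  $f \in \mc{L}$, then
  \begin{equation*}
    f(\Pi_X(z + w)) - f(z)
    \le \ip{\nabla f(z)}{w} + \kappa \lambda \norm{w}^2.
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $z_0 = \Pi_{X_0}(z)$ and $\ell = \norm{z - z_0} \le r$, and suppose
  first that $\ell > 0$. The optimality condition for the projection gives
  $\ip{y - z_0}{e} \ge 0$ for $y \in X_0$. Hence
  $\ip{x - z}{e} = \ip{x - z_0}{e} + \ell \ge \ell - r = -h$ for $x \in X$. If
  $\ip{w}{e} \ge -h$, then
  \begin{equation*}
    \norm{z + w - z_0}^2 = \ell^2 - 2\ell \ip{w}{e} + \norm{w}^2
    \le \ell^2 + 2\ell h + \norm{w}^2 \le r^2 + \norm{w}^2.
  \end{equation*}
  When $\ell = 0$, the first claim is vacuous and the bound
  $\norm{z + w - z_0}^2 \le r^2 + \norm{w}^2$ holds for all $w$.

  Let $x = \Pi_X(z + w)$. Since $z_0 + r\ball \subset X$, we have
  $\norm{x - z - w} \le (r^2 + \norm{w}^2)^{1/2} - r \le \norm{w}^2/(2r)$.
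  Projections are non-expansive, so also $\norm{x - z} \le \norm{w}$.
  By~\eqref{eqn:class},
  \begin{equation*}
    f(x) - f(z) \le \ip{\nabla f(z)}{w}
    + \frac{G}{2r} \norm{w}^2 + \frac{\beta}{2} \norm{w}^2,
  \end{equation*}
  and both $G/r$ and $\beta$ are at most $\kappa\lambda$.
\end{proof}

The subroutine $\Edge$ earns the outward part of the debt. It loses when the
rewards turn inward, but only by an amount that the inward bets recover.

\begin{lemma}
  \label{lemma:edge}
  Fix $v_1, \ldots, v_n \in [-G, G]$, and let $\gamma > 0$ satisfy
  $128 \gamma n \le \Lambda$. Let $a_0 = 0$ and
  $a_t = \max\{a_{t-1} + v_t, 0\}$. The output of $\Edge(h, \Lambda)$
  satisfies
  \begin{equation*}
    \E\bigg[\sum_{t=1}^n \left(-v_t \widehat{p}_t
    - \gamma \widehat{p}_t^{\,2}\right)\bigg]
    \ge \max_{s \ge -h} \Big\{s \sum_{t=1}^n v_t - \frac{\Lambda}{2} s^2\Big\}
    - \frac{17 a_n^2}{2\Lambda} - \frac{2nG^2}{\Lambda}.
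  \end{equation*}
\end{lemma}
\begin{proof}
  Recall~\eqref{eqn:running-max} and set $\bar{p} = p_{n+1}$. By induction,
  $a_t = M_t + \sum_{i \le t} v_i$, so that
  $-v_t = (M_t - M_{t-1}) - (a_t - a_{t-1})$. Summation by parts gives
  \begin{equation*}
    \sum_{t=1}^n p_t (a_t - a_{t-1})
    = \bar{p} a_n - \sum_{t=1}^n (p_{t+1} - p_t) a_t \le \bar{p} a_n.
  \end{equation*}
  For $M \ge 0$, let
  $\phi(M) = \max_{0 \le s \le h} \{sM - \frac{\Lambda}{4} s^2\}$. Then
  $\phi(0) = 0$, and $\phi'(M) = \min\{h, 2M/\Lambda\}$ is
  $(2/\Lambda)$-Lipschitz. Because $p_t = \phi'(M_{t-1})$ and
  $0 \le M_t - M_{t-1} \le G$, we have
  $\phi(M_t) - \phi(M_{t-1}) \le p_t (M_t - M_{t-1}) + G^2/\Lambda$. Therefore
  \begin{equation}
    \label{eqn:edge-earnings}
    \E\bigg[-\sum_t v_t \widehat{p}_t\bigg] = -\sum_t v_t p_t
    \ge \phi(M_n) - \bar{p} a_n - \frac{nG^2}{\Lambda}.
  \end{equation}

  Let $\Gamma^- = \max_{0 \le s \le h}\{s M_n - \frac{\Lambda}{2} s^2\}$. Its
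  maximizer $\min\{h, M_n/\Lambda\}$ is at least $\bar{p}/2$, and substituting
  this maximizer into the definition of $\phi$ shows that
  $\phi(M_n) \ge \Gamma^- + \Lambda \bar{p}^2/16$. The choice of grid ensures
  that $\widehat{p}_t \le \max\{2 p_t, \bar{h}/n\}
  \le \max\{2\bar{p}, 2G/\Lambda\}$, so
  \begin{equation*}
    \gamma \sum_t \widehat{p}_t^{\,2}
    \le \frac{\Lambda \bar{p}^2}{32} + \frac{G^2}{32\Lambda}.
  \end{equation*}
  We also have $\bar{p} a_n \le \Lambda \bar{p}^2/32 + 8 a_n^2/\Lambda$.
  Together with~\eqref{eqn:edge-earnings}, these three bounds show that the
  expectation in the lemma is at least
  $\Gamma^- - 8a_n^2/\Lambda - 2nG^2/\Lambda$.

  Finally, $-M_n \le \sum_t v_t \le a_n$. Treating $s \le 0$ and $s \ge 0$
  separately, we see that the maximum in the lemma is at most
  $\Gamma^- + a_n^2/(2\Lambda)$.
\end{proof}

\subsection{Step~\ref{step:combine}: combining the strategies}

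We claim that every block satisfies
\begin{equation}
  \label{eqn:repay}
  \E\bigg[\sum_t (f_t(x_t) - f_t(z))\bigg]
  \le -\Gamma + \frac{62 n G^2}{\Lambda}.
\end{equation}
If $n = 1$, the left side is zero and $\Gamma \le G^2/(2\Lambda)$. Suppose
then that $n \ge 2$, and set $\gamma = \kappa\lambda$. The schedule gives
$128 \cdot 17 \gamma n \le \Lambda$, so Lemmas~\ref{lemma:bets}
and~\ref{lemma:edge} apply to all three subroutines. Since $w_t^e \ge 0$ and
$0 \le \widehat{p}_t \le h$, we have $\ip{w_t}{e} \ge -h$ and
$\norm{w_t}^2 \le \norm{w_t^\perp}^2 + (w_t^e)^2 + \widehat{p}_t^{\,2}$.
Lemma~\ref{lemma:halfspace} then gives
\begin{equation*}
  f_t(z) - f_t(x_t) \ge
  \left(\ip{v_t^\perp}{w_t^\perp} - \gamma \norm{w_t^\perp}^2\right)
  + \left(v_t^e w_t^e - \gamma (w_t^e)^2\right)
  + \left(-v_t^e \widehat{p}_t - \gamma \widehat{p}_t^{\,2}\right).
\end{equation*}
Sum over the block and take expectations. For $K = \R_+$, the quantity
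$a([n])$ in Lemma~\ref{lemma:bets} equals $a_n$ in Lemma~\ref{lemma:edge}, so
the two terms $17 a_n^2/(2\Lambda)$ cancel. Using
$\norm{v_t^\perp}^2 + (v_t^e)^2 \le G^2$, we obtain
\begin{equation*}
  \E\bigg[\sum_t (f_t(z) - f_t(x_t))\bigg]
  \ge \frac{\norm{\sum_t v_t^\perp}^2}{2\Lambda}
  + \max_{s \ge -h} \Big\{s \sum_t v_t^e - \frac{\Lambda}{2} s^2\Big\}
  - \Big(\frac{119}{2} + 2\Big) \frac{nG^2}{\Lambda}.
\end{equation*}
The first two terms add up to the maximum of the objective
in~\eqref{eqn:debt} over the set $\{x \mid \ip{x - z}{e} \ge -h\}$. This set
contains $X$ by Lemma~\ref{lemma:halfspace}, which proves~\eqref{eqn:repay}.

Adding~\eqref{eqn:repay} over the blocks and applying
Lemma~\ref{lemma:anchors} cancels the debts:
\begin{equation*}
  \E[\Reg_T] \le 62 \frac{G^2}{\lambda} \sum_i \frac{|B_i|}{\tau_i}
  \le 62 \frac{G^2}{\lambda} \sum_{t=1}^T \frac{1}{t}.
\end{equation*}
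This gives~\eqref{eqn:log-regret}.

It remains to count switches. Each block after the first either multiplies
$\tau$ by at least $1 + \frac{1}{4352\kappa}$ or at least halves $T - \tau$.
There are therefore $O(\kappa \log(2T))$ blocks. A block of length $2^J$
contributes at most $4J^2 + J + 2$ switches, including one at its start, and
$J \le \log_2 T$. The total is $O(\kappa \log^3(2T))$. The
bound~\eqref{eqn:upper-tradeoff} follows by grouping rounds; see
Appendix~\ref{sec:grouping}. \qed

\section{Proof of Theorem~\ref{theorem:lower}}

Dividing points by $r$ and losses by $\lambda r^2 = G^2/(9\lambda)$, we may
assume that $\lambda = 1$, $G = 3$, and $X = \ball$. Fix positive integers $k$
and $m$, and set
\begin{equation*}
  J = 28m \quad \mbox{and} \quad \rho = \frac{2^{-J}}{k}.
\end{equation*}
Let $\psi$ be the even function with $\psi(0) = 0$ and
$\psi'(s) = \min\{1, (k-1)(s - \rho)_+\}$ for $s \ge 0$. With $e_1$ the first
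basis vector, we use the losses
\begin{equation}
  \label{eqn:hard-losses}
  f_t(x) = \tfrac{1}{2} \norm{x}^2 + \psi(\ip{x}{e_1}) - v_t \ip{x}{e_1},
  \qquad v_t \in [-1, 1].
\end{equation}
They are $1$-strongly convex and $k$-smooth, and their gradients on $\ball$
have norm at most $3$. For $k = 1$ they are square losses, up to additive
constants. The penalty $\psi$ vanishes at the comparators $\pm \rho e_1$ that
we use, and it makes larger bets more expensive.

\begin{proposition}
  \label{proposition:lower}
  Let $m \ge 14$, $160 S \le k m^3$, and $T \ge k^2 m^2 4^{29m}$, and let
  $\rho\ball \subset X \subset \ball$. For every $S$-lazy algorithm, there is
  a sequence of losses of the form~\eqref{eqn:hard-losses} on which
  \begin{equation*}
    \E[\Reg_T] \ge \frac{T}{6 k^2 \, 4^{29m}}.
  \end{equation*}
\end{proposition}

We prove the proposition in
Sections~\ref{sec:epoch}--\ref{sec:many-epochs}. Throughout, let
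$\varphi(s) = s^2/2 + \psi(s)$, and let $u_t$ be the first coordinate of the
learner's point $x_t$, clipped to $[-\rho - \frac{1}{k}, \rho + \frac{1}{k}]$.
We have $|\varphi'| \ge 1 \ge |v_t|$ outside this interval, so clipping does
not increase $\varphi(s) - v_t s$. Inside it,
$\psi(s) = \frac{k-1}{2}(|s| - \rho)_+^2$. Therefore
\begin{equation}
  \label{eqn:clipping}
  f_t(x_t) \ge \varphi(u_t) - v_t u_t
  \quad \mbox{and} \quad
  \varphi(u_t) \ge \frac{k}{2} (|u_t| - \rho)_+^2.
\end{equation}
The sequence $u_t$ switches only when $x_t$ does.

\subsection{A random walk with many delays}
\label{sec:epoch}

For an integer $q \ge 0$, an \emph{epoch of type $q$} has
$n = k^2 m^2 4^{q+J}$ rounds, which we number $1, \ldots, n$. Draw independent
uniform signs $\xi_1, \ldots, \xi_n$. For each level
$j \in \{q+1, \ldots, q+J\}$, partition the epoch into intervals of length
$4^j$. In each interval, run the walk with steps $\xi_t$ from $0$, and freeze
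it if it reaches $\pm 2^j$. All levels use the same signs.

Let $v_t^j = 0$ on the first interval of level $j$. On every later interval,
let $v_t^j$ be $4^{-j}$ times the final value of the walk in the preceding
interval. Then $|v_t^j| \le 2^{-j}$, and we set
\begin{equation*}
  v_t = 2^q \sum_{j = q+1}^{q+J} v_t^j \in [-1, 1].
\end{equation*}

Let $\mc{F}_t$ be generated by the learner's seed, the signs of any earlier
epochs, and $\xi_1, \ldots, \xi_t$. Let $A_t^j \in \{0, 1\}$ indicate that the
current walk of level $j$ has not frozen before round $t$. This indicator is
$\mc{F}_{t-1}$-measurable, so $W_t^j = \sum_{s \le t} A_s^j \xi_s$ is a
martingale. The difference $W_t^j - \sum_{s \le t} v_s^j$ is the value of the
current walk plus a fraction of the final value of the preceding walk. Hence
\begin{equation}
  \label{eqn:near-martingale}
  \Big|W_t^j - \sum_{s \le t} v_s^j\Big| \le 2^{j+1}
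  \quad \mbox{for} ~ 0 \le t \le n.
\end{equation}
Because the levels share their signs, the total reward grows linearly in $J$.

\begin{lemma}
  \label{lemma:stake}
  In an epoch of type $q$, the sum $\Sigma = \sum_t v_t$ has mean zero, and
  $\rho \, \E|\Sigma| \ge \frac{4^q}{k} (2km^2 - 4)$.
\end{lemma}
\begin{proof}
  Negating all the signs negates $\Sigma$, so its mean is zero. Let
  $A_t = \sum_j A_t^j \le J$ and
  $W_t = \sum_j W_t^j = \sum_{s \le t} A_s \xi_s$. By Kolmogorov's maximal
  inequality, a walk of level $j$ freezes before its $i$th round with
  probability at most $(i-1)/4^j$. Thus $\sum_t \E[A_t] \ge nJ/2$, and
  Jensen's inequality gives
  $\E[W_n^2] = \sum_t \E[A_t^2] \ge nJ^2/4$. Expanding the fourth power gives
  $\E[W_t^4] \le \E[W_{t-1}^4] + 6J^4(t-1) + J^4$, so
  $\E[W_n^4] \le 3J^4 n^2$. By H\"older's inequality,
  \begin{equation*}
    \E|W_n| \ge \frac{\E[W_n^2]^{3/2}}{\E[W_n^4]^{1/2}}
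    \ge \frac{J\sqrt{n}}{14} = 2km^2 \cdot 2^{q+J}.
  \end{equation*}
  Summing~\eqref{eqn:near-martingale} over the levels shows that
  $|2^{-q}\Sigma - W_n| \le 4 \cdot 2^{q+J}$. Therefore
  $\E|\Sigma| \ge 4^q 2^J (2km^2 - 4)$, and we multiply by $\rho = 2^{-J}/k$.
\end{proof}

\subsection{The value of one switch}

In contrast, the learner's profit per switch has a bound that does not depend
on $J$. This remains true when the learner chooses its switching times
adaptively.

\begin{lemma}
  \label{lemma:per-switch}
  If the learner makes $N$ switches in expectation inside an epoch of type
  $q$, then its losses in that epoch satisfy
  $\E[\sum_t f_t(x_t)] \ge -40 \cdot \frac{4^q}{k} (N + 1)$.
\end{lemma}
\begin{proof}
  Let $0 \le \sigma \le \sigma' \le n$ be stopping times, and set
  $D = \E[\sigma' - \sigma \mid \mc{F}_\sigma]$. Optional stopping together
  with~\eqref{eqn:near-martingale}, and the bound $|v_t^j| \le 2^{-j}$, give
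  the two estimates in
  \begin{equation*}
    \bigg|\E\bigg[\sum_{\sigma < t \le \sigma'} v_t^j
    ~\Big|~ \mc{F}_\sigma\bigg]\bigg|
    \le \min\{2^{j+2}, 2^{-j} D\}.
  \end{equation*}
  The terms $2^{j+2}$ with $2^j \le \sqrt{D}/2$ sum to at most $4\sqrt{D}$,
  and so do the terms $2^{-j}D$ with $2^j > \sqrt{D}/2$. We also have
  $\sum_{j \le q+J} 2^{j+2} \le 8 \cdot 2^{q+J}$. Hence
  \begin{equation}
    \label{eqn:unpredictable}
    \bigg|\E\bigg[\sum_{\sigma < t \le \sigma'} v_t
    ~\Big|~ \mc{F}_\sigma\bigg]\bigg|
    \le 8 \cdot 2^q \min\{\sqrt{D}, 2^{q+J}\}.
  \end{equation}

  Set $\sigma_0 = 0$. Let $\sigma_{i+1}$ be the first $t$ with
  $\sigma_i < t < n$ and $u_{t+1} \neq u_t$, or $n$ if there is none. These
  are stopping times because $u_{t+1}$ is $\mc{F}_t$-measurable. On the event
  $\sigma_i < n$, the sequence $u_t$ takes a single
  $\mc{F}_{\sigma_i}$-measurable value $u$ for
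  $\sigma_i < t \le \sigma_{i+1}$. Let $y = (|u| - \rho)_+$, so that
  $|u| \le \rho + y$. Applying~\eqref{eqn:clipping}
  and~\eqref{eqn:unpredictable} to this pair of stopping times,
  \begin{equation*}
    -\E\bigg[\sum_{\sigma_i < t \le \sigma_{i+1}} f_t(x_t)
    ~\Big|~ \mc{F}_{\sigma_i}\bigg]
    \le 8\rho \, 2^{2q+J} + 8 \cdot 2^q y \sqrt{D} - \frac{k}{2} y^2 D
    \le \frac{8 \cdot 4^q}{k} + \frac{32 \cdot 4^q}{k},
  \end{equation*}
  where the last step maximizes over $y\sqrt{D}$. The expected number of
  indices $i$ with $\sigma_i < n$ is at most $N + 1$, so summing over $i$
  proves the lemma.
\end{proof}

\subsection{Stopping at the right epoch}
\label{sec:many-epochs}

We now prove Proposition~\ref{proposition:lower}. Let $q_0 \ge 0$ be the
largest integer with $k^2 m^2 4^{q_0 + 29m} \le T$. Concatenate $m$
independent epochs of types $q_0, \ldots, q_0 + m - 1$. The epoch of type $q$
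ends at a time
\begin{equation*}
  T_q \le \tfrac{4}{3} k^2 m^2 4^{q+J} \le T.
\end{equation*}
For each type $q$, we define a random sequence of $T$ losses. It follows the
epochs through round $T_q$. Afterward it uses $v_t = u^\star$, where
$u^\star = \rho$ if $\sum_{t \le T_q} v_t \ge 0$ and $u^\star = -\rho$
otherwise. The point $u^\star e_1$ minimizes each of these later losses, so
they contribute a nonnegative amount to the regret against $u^\star e_1$. None
of the $m$ sequences depends on the learner's seed.

Let $N_i$ be the expected number of switches inside the epoch of type $i$. It
is the same for all the sequences that contain this epoch, because they agree
through round $T_i$. The last sequence contains every epoch, so
$\sum_i N_i \le S$. It follows that
$\sum_q \sum_{i \le q} 4^{i-q} (N_i + 1) \le \frac{4}{3}(S + m)$, and so some
type $q$ satisfies
\begin{equation*}
  \sum_{i \le q} 4^{i-q} (N_i + 1) \le \frac{4}{3} \Big(\frac{S}{m} + 1\Big).
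\end{equation*}
We use the sequence for this $q$. By Lemma~\ref{lemma:per-switch},
\begin{equation*}
  \E\bigg[\sum_{t \le T_q} f_t(x_t)\bigg]
  \ge -\frac{4^q}{k} \cdot \frac{160}{3} \Big(\frac{S}{m} + 1\Big).
\end{equation*}
The earlier epochs contribute an independent term of mean zero to
$\sum_{t \le T_q} v_t$, which cannot decrease its expected absolute value.
Lemma~\ref{lemma:stake} therefore gives
\begin{equation*}
  -\E\bigg[\sum_{t \le T_q} f_t(u^\star e_1)\bigg]
  = \rho \, \E\Big|\sum_{t \le T_q} v_t\Big| - \frac{T_q \rho^2}{2}
  \ge \frac{4^q}{k} \Big(2km^2 - 4 - \frac{2}{3} km^2\Big).
\end{equation*}
Our assumptions imply $\frac{160 S}{3m} \le \frac{km^2}{3}$ and
$4 + \frac{160}{3} \le \frac{km^2}{3}$. Adding the last two displays and using
the maximality of $q_0$,
\begin{equation*}
  \E[\Reg_T] \ge \frac{2}{3} m^2 4^q \ge \frac{2}{3} m^2 4^{q_0}
  \ge \frac{T}{6k^2 \, 4^{29m}}.
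\end{equation*}
This expectation includes the random signs, so the bound holds for at least
one fixed sequence. Proposition~\ref{proposition:lower} follows.

\subsection{Choosing the parameters}

Even without a budget, square losses on $\ball$ force
\begin{equation}
  \label{eqn:classical}
  \minimax(T, S) \ge \frac{1}{3} \sum_{t=1}^T \frac{1}{t+1}
  \ge \max\Big\{\frac{1}{6}, c \log(2T)\Big\}.
\end{equation}
This fact is classical, and Appendix~\ref{sec:classical} gives its short
proof. Now take
\begin{equation*}
  k = \lfloor \min\{\beta/\lambda, S\} \rfloor
  \quad \mbox{and} \quad
  m = \max\left\{14, \lceil (160 S/k)^{1/3} \rceil\right\},
\end{equation*}
so that the losses~\eqref{eqn:hard-losses} belong to $\mc{L}$. We claim that
$\minimax(T, S) \ge T/(6k^2 4^{30m})$. If $T \ge k^2 m^2 4^{29m}$, this
follows from Proposition~\ref{proposition:lower}. Otherwise, $m^2 \le 4^m$
shows that the claimed bound is below $1/6$, and it follows
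from~\eqref{eqn:classical}.

Finally, $k \le \min\{S, \kappa\}$ and $S/k \le 2 + 6S/\kappa$, so
$m \le C + C(S/\kappa)^{1/3}$. Averaging the claim with~\eqref{eqn:classical}
and undoing the scaling proves the theorem. When $\beta = \lambda$ we have
$k = 1$, so only square losses occur. \qed

\section{Discussion}

For smooth and strongly convex losses, the optimal regret falls from nearly
linear to logarithmic as the switching budget passes through the order
$\kappa \log^3 T$. The three logarithms have the same origins in both proofs.
One counts the doublings of the elapsed time, one counts the time scales within
each doubling, and one counts the bets per scale. We have not tried to
optimize the numerical constants, and those of the two theorems are far apart.

Theorem~\ref{theorem:lower} shows that smoothness of the losses is essential.
The geometry of the domain matters too, since a thin domain leaves no room for
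bets.

\begin{observation}
  \label{observation:thin}
  Let $S \ge 1$ be an integer and $T \ge CS^2$. On the interval
  $X = [-c/S, c/S]$, with losses $\frac{1}{2}(x - v_t)^2$ and $|v_t| \le 1$,
  every $S$-lazy algorithm has worst-case expected regret at least $cT/S^2$.
\end{observation}
\begin{proof}
  Apply Proposition~\ref{proposition:lower} with $k = S$, $m = 14$, and
  $X = [-\rho, \rho]$. The penalty $\psi$ vanishes on this interval.
\end{proof}

Our bounds agree in the order of the exponent, but their prefactors differ by
as much as $\kappa^2$. This difference is absorbed into the exponent when
$S \ge \kappa \log^3 \kappa$. For smaller budgets it is not, and the dimension
may play a role.

\begin{question}
  How does $\minimax(T, S)$ depend on $d$ and $\kappa$ when
  $S \le \kappa \log^3 \kappa$?
\end{question}

The switching bound of Theorem~\ref{theorem:upper} holds surely, but its
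regret bound holds only in expectation. The algorithm repays a large debt with
a few large bets, and the proof gives no concentration for their outcome.

\begin{question}
  How many switches are needed for the regret to be polylogarithmic in $T$
  with probability at least $1 - \delta$?
\end{question}

\appendix

\section{Deferred proofs}

\subsection{Proof of inequality~\eqref{eqn:upper-tradeoff}}
\label{sec:grouping}

Let $C_0 \kappa \log^3(2T)$ be the bound on the switches of
Algorithm~\ref{alg:main}, and set $s = (S/(C_0\kappa))^{1/3}$. The diameter of
$X$ is at most $2G/\lambda$, so any single round contributes at most
$2G^2/\lambda$ to the regret. If $e^s < 2$, playing a constant point therefore
gives~\eqref{eqn:upper-tradeoff}.

Otherwise, let $N = \min\{T, \lfloor e^s/2 \rfloor\}$ and
$L = \lceil T/N \rceil$. Divide time into $\lfloor T/L \rfloor \le N$ groups
of $L$ consecutive rounds, with fewer than $L$ rounds left over. The average
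loss of a group belongs to $\mc{L}$. Run Algorithm~\ref{alg:main} on these
averages, hold each decision throughout its group, and keep the last decision
for the leftover rounds. This makes at most $C_0 \kappa \log^3(2N) \le S$
switches, and
\begin{equation*}
  \E[\Reg_T] \le L \frac{G^2}{\lambda} \left(62(1 + \log N) + 2\right).
\end{equation*}
If $N = T$, then $L = 1$ and we are done. If $N < T$, then
$e^s/4 \le N \le e^s$ and $L \le 2T/N$, so
$L(1 + \log N) \le 8T(1 + s)e^{-s} \le 16 T e^{-s/2}$. \qed

\subsection{Proof of inequality~\eqref{eqn:classical}}
\label{sec:classical}

Draw $\mu$ uniformly from $[-1, 1]$. Given $\mu$, let the $v_t$ be i.i.d.\
signs with mean $\mu$, and let $f_t(x) = \frac{1}{2}\norm{x - v_t e_1}^2$.
Then
\begin{equation*}
  \E[f_t(x_t) - f_t(\mu e_1)] = \tfrac{1}{2} \E[\norm{x_t - \mu e_1}^2].
\end{equation*}
Under a uniform prior, the Bayes squared error for a Bernoulli parameter after
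$t - 1$ observations is $\frac{1}{6(t+1)}$. That parameter is $(1 + \mu)/2$,
so the right side is at least $\frac{1}{3(t+1)}$. Sum over $t$. \qed

\end{document}
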